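# TWO SHORT PROOFS OF ITERATE CONVERGENCE FOR INEXACT MATRIX SPLITTING IN THE SYMMETRIC MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian proved that the iterates of an inexact regular splitting algorithm converge for a solvable linear complementarity problem with a symmetric positive semidefinite matrix. He assumed a symmetric splitting, summable errors and a further condition on the errors. We derive his theorem, without the further condition, from one quadratic identity and one monotone sequence. A second, independent proof also removes the symmetry of the splitting, as he asked, and shows that the steps have finite total length. Both proofs are self-contained.

**Key words.** Matrix splitting, linear complementarity problem, summable errors

**Abbreviated title.** Short proofs for inexact splitting

## 1. Introduction.

Let $M$ be a real symmetric positive semidefinite $n\times n$ matrix and let $q\in R^n$. The linear complementarity problem (LCP) asks for $x\in R^n$ with

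$$x\ge 0,\qquad Mx+q\ge 0,\qquad x(Mx+q)=0. \tag{1.1}$$

Its solutions are the minimizers of $f(x):=\frac12 xMx+qx$ over $x\ge0$. A splitting method writes

$$M=B+C,\qquad B-C \text{ positive definite}, \tag{1.2}$$

which is called a **regular splitting**, and solves one LCP with matrix $B$ at each step.

For exact steps and a solvable LCP, Luo and Tseng [8] proved that the whole sequence of iterates converges; see also [5]. Mangasarian [10, Theorem 2.4] admitted summable errors. He required $B$ to be symmetric, imposed a second summability condition involving the iterates, and asked whether the symmetry is needed. Luo and Tseng [9] later treated general regular splittings, with errors small relative to the step, by means of a local error bound. Li [7] also revisited the convergence of this algorithm.

The simplest earlier route to Mangasarian's theorem that we know treats the algorithm as an inexact forward-backward method in the inner product defined by $B$; see [2], [3, Theorem 4.1] and [4, Proposition 4.4]. That theory is far more general than the present setting. In the form given in [4], it has the following steps.

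1. The projection is firmly nonexpansive.
2. The gradient step is an averaged map, by cocoercivity and a bound on the step size.
3. A composition of averaged maps is averaged.
4. Each inexact step is compared with an exact one.
5. A lemma on almost decreasing sequences is applied to the distances from a solution, and then to their squares.
6. An accumulation point is shown to be a solution and is taken as the reference point.

The proof in Section 2 replaces steps 1–3 by one identity and steps 4–5 by one factorization. It uses no projection, iteration map or spectral estimate. It keeps the classical step 6, which also ends the proof in [10], so it is still an argument of quasi-Fejér type [2]. The identity is a form of the energy identity for two-level difference schemes [11]. Absorbing errors by adding their tail sum is also a standard device.

The proof in Section 3 dispenses with step 6 as well, and with the symmetry of $B$. Its last stage is the finite-length argument of Łojasiewicz; see [1] and, for summable errors, [6]. The abstract theorem in [6] assumes monotone function values and a convergent subsequence, and we need neither assumption. Sorting iterates into finitely many index sets is an idea used in [9]. Here it yields the required inequality directly, with no polyhedral error bound. Our contribution lies in the proofs. We have not been able to compare our statements with those of [7], and we claim no priority for them.

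As for notation, $xy$ is the scalar product and $\|\cdot\|$ is the Euclidean norm. A matrix $A$, symmetric or not, is positive definite if $xAx>0$ for all $x\neq0$. For symmetric positive definite $A$ we put $\|x\|_A:=(xAx)^{1/2}$. The support of $x$ is $\{j : x_j\neq0\}$.

## 2. Convergence of the iterates for a symmetric splitting.

**2.1 ALGORITHM.** *Take a regular splitting (1.2), any $x^0\in R^n$, and errors $h^i\in R^n$ with $\sum_{i\ge1}\|h^i\|<\infty$. For $i=1,2,\dots$ let $x^i$ satisfy*

$$x^i\ge0,\qquad w^i:=Bx^i+Cx^{i-1}+q-h^i\ge0,\qquad x^iw^i=0. \tag{2.1}$$

The matrix $B=\frac12M+\frac12(B-C)$ is positive definite, so each subproblem has a solution. Relation (2.1) is the step (2.4), equivalently (2.4a), of [10]. We omit the further condition (2.5) of [10], so the next theorem contains Theorem 2.4 of that paper. With $d^i:=x^i-x^{i-1}$, the definition of $w^i$ reads

$$Mx^i+q=w^i+Cd^i+h^i. \tag{2.2}$$

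**THEOREM 2.2.** *Let $M$ be symmetric positive semidefinite, let (1.1) be solvable, and let $B$ be symmetric. Then the iterates of Algorithm 2.1 converge to a solution of (1.1).*

*Proof.* Let $z$ be any solution, and put $u:=x^{i-1}-z$ and $v:=x^i-z$. Complementarity gives

$$v(Bv+Cu-h^i)=(x^i-z)\big(w^i-(Mz+q)\big)=-x^i(Mz+q)-zw^i\le0 .$$

Since $B$ and $C$ are symmetric, expanding the right side verifies the identity

$$4v(Bv+Cu)=2vBv-2uBu+(v+u)(B+C)(v+u)+(v-u)(B-C)(v-u).$$

The term containing $B+C=M$ is nonnegative. Put $\rho_i:=\|x^i-z\|_B$ and $e_i:=2\|h^i\|_{B^{-1}}$, so that $2h^iv\le e_i\rho_i\le e_i(\rho_{i-1}+\rho_i)$. The two displays then give

$$\tfrac12\|d^i\|_{B-C}^2\le\rho_{i-1}^2-\rho_i^2+2h^iv\le(\rho_{i-1}+\rho_i)(\rho_{i-1}-\rho_i+e_i). \tag{2.3}$$

Hence the last factor is nonnegative (if the first factor vanishes, the last equals $e_i$). In other words, the nonnegative sequence $\rho_i+\sum_{k>i}e_k$ is nonincreasing. Therefore $\rho_i$ converges, and then $d^i\to0$ by (2.3).

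The iterates are thus bounded and have an accumulation point $x^*$. Along a subsequence converging to $x^*$, (2.2) gives $w^i\to Mx^*+q$, so $x^*$ solves (1.1) by (2.1). Now take $z=x^*$. Then $\rho_i$ converges and has a subsequence tending to zero, so $x^i\to x^*$. ∎

*Remark 2.3.* Condition (2.5) of [10] asks that $\sum_i\|h^{i+1}\|(\|d^{i+1}\|+\|x^i-p^i\|)<\infty$, where the $p^i$ lie in a fixed bounded set of solutions. Since the iterates are bounded, this condition holds automatically. Summability of the errors cannot be dropped: for $n=1$, $M=q=0$, $B=1$, $C=-1$, $x^0=0$ and $h^i\ge0$, one has $x^i=h^1+\dots+h^i$.

## 3. Convergence of the iterates for any regular splitting.

This section does not use Theorem 2.2. It rests on the observation that, on the support of $x^i$, the gradient of $f$ is at most a constant times the size of the last step and error. We first record a familiar property of quadratics.

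**LEMMA 3.1.** *Let $g$ be a convex quadratic function on a finite-dimensional Euclidean space with $\inf\|\nabla g\|=0$. Then $g$ attains its minimum, and $g-\min g\le\kappa\|\nabla g\|^2$ everywhere for some constant $\kappa$.*

*Proof.* In suitable orthonormal coordinates, $g(t)=g(0)+\sum_k(\frac12\lambda_kt_k^2+b_kt_k)$ with all $\lambda_k\ge0$. If $\lambda_k=0$, the $k$th partial derivative is the constant $b_k$, so $b_k=0$. Completing squares gives

$$g(t)-\min g=\sum_{\lambda_k>0}\frac{(\lambda_kt_k+b_k)^2}{2\lambda_k},$$

and the numerators are squares of partial derivatives of $g$. ∎

**THEOREM 3.2.** *Let $M$ be symmetric positive semidefinite and let (1.1) be solvable. Then, whether or not $B$ is symmetric, the iterates of Algorithm 2.1 satisfy $\sum_i\|x^i-x^{i-1}\|<\infty$ and converge to a solution of (1.1).*

*Proof.* Choose $\gamma>0$ with $d(B-C)d\ge4\gamma\|d\|^2$ for all $d$. Put

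$$s_i:=(\|d^i\|^2+\|h^i\|^2)^{1/2},\qquad c:=\Big(\gamma+\frac1{4\gamma}\Big)^{1/2}.$$

For $i\ge2$, expand $f$ about $x^i$ and use (2.2), (2.1) and $h^id^i\le\gamma\|d^i\|^2+\|h^i\|^2/(4\gamma)$ to get

$$f(x^{i-1})-f(x^i)=x^{i-1}w^i+\tfrac12d^i(B-C)d^i-h^id^i\ \ge\ \gamma s_i^2-c^2\|h^i\|^2. \tag{3.1}$$

So $f(x^i)+c^2\sum_{k>i}\|h^k\|^2$ falls by at least $\gamma s_i^2$ at step $i$. It is bounded below, because a solution of (1.1) minimizes $f$ over $x\ge0$. Hence $s_i\to0$, and $f(x^i)$ tends to a limit $\varphi$.

Let $J$ be the support of $x^i$ for infinitely many $i$. Let $g$ be the restriction of $f$ to the **subspace** of vectors that vanish outside $J$. For those $i$, complementarity makes $w^i$ vanish on $J$, so (2.2) gives $\|\nabla g(x^i)\|\le(\|C\|+1)s_i\to0$. By Lemma 3.1, along those $i$,

$$0\le f(x^i)-\min g=O(s_i^2),$$

and in particular $\min g=\varphi$. There are only finitely many supports, so from some index $m\ge1$ on, every iterate has a support that occurs infinitely often. Consequently there is $K>0$ such that

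$$f(x^i)\ge\varphi\quad\text{and}\quad a_i:=\sqrt{f(x^i)-\varphi}\le Ks_i\qquad(i\ge m). \tag{3.2}$$

Choose $\varepsilon>0$ with $2\varepsilon K+\varepsilon^2\le\gamma$. For $i>m$, (3.2) and then (3.1) give

$$(a_i+\varepsilon s_i)^2\le a_i^2+\gamma s_i^2\le a_{i-1}^2+c^2\|h^i\|^2\le(a_{i-1}+c\|h^i\|)^2 .$$

Taking square roots and summing, we obtain

$$\varepsilon\sum_{i>m}s_i\le a_m+c\sum_{i>m}\|h^i\|<\infty .$$

Since $\|d^i\|\le s_i$, the steps are summable and the iterates converge. Their limit solves (1.1) by (2.1) and (2.2). ∎

*Remark 3.3.* Theorem 3.2 gives a stopping rule for the subproblems. Given $y^0$, let $y^1,y^2,\dots$ be approximate solutions of the error-free subproblems, with componentwise residuals

$$r^i:=\min\{y^i,\ By^i+Cy^{i-1}+q\},\qquad r^0:=0.$$

As noted in [10, Remark 2.7], and as substitution shows, $x^i:=y^i-r^i$ satisfies (2.1) with $h^i:=(I-B)r^i-Cr^{i-1}$. Under the hypotheses of Theorem 3.2, the single condition $\sum_i\|r^i\|<\infty$ therefore makes $y^i$ converge to a solution.

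## 4. Conclusions.

For a solvable symmetric monotone LCP, a regular splitting and summable errors suffice for convergence of the iterates. When the splitting is symmetric, this follows from the single inequality (2.3). That case includes the regularized block Jacobi method treated in [10].

Theorem 3.2 also covers inexact block successive overrelaxation. Write $M=L+D+L'$, where $D$ is a positive definite block diagonal of $M$, $L$ is the strictly lower block triangular part and $L'$ is its transpose. For $B=L+D/\omega$ we have

$$x(B-C)x=\Big(\frac2\omega-1\Big)xDx,$$

so the splitting is regular for $0<\omega<2$.
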